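\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\e}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\hs}[1]{\|#1\|_{2(1)}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}

\title{Explicit Sparsification of the Uniform Quantum Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aubrun and Lancien proved that a random POVM with $O_\e(d^2)$ outcomes reproduces the distinguishability norm of the uniform POVM on $\C^d$ up to a factor $1\pm\e$, and asked for a deterministic construction. The deterministic constructions based on $4$-designs use order $d^4$ outcomes and lose a constant factor.

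For every fixed $\e\in(0,1)$, we construct in deterministic polynomial time a POVM with $d^{5/2+o(1)}$ outcomes which approximates the uniform POVM up to a factor $1\pm\e$. If only the lower inequality is required, so that the bias on every pair of states is at least $1-\e$ times that of the uniform POVM, we need only $d^{2+o(1)}$ outcomes. The exponent $2$ is optimal. We do not reach it for explicit two-sided approximation.

As a non-explicit complement, we adapt a recent argument of Reis and Rothvoss to approximate any POVM on $\C^d$ by a POVM, rather than a sub-POVM, with $O(\e^{-2}d^2)$ outcomes.
\end{abstract}

\maketitle

\section*{Introduction}

By a theorem of Figiel, Lindenstrauss and Milman \cite{FLM}, a sum of $O(n)$ random segments is close to a Euclidean ball in $\R^n$. Indyk \cite{Indyk} showed that $n^{1+o(1)}$ explicit segments achieve the same.

Aubrun and Lancien \cite{AL} found the analogue of the first result for quantum measurements (POVMs). The role of the ball is played by the uniform POVM on $\C^d$, and POVMs are compared through the distinguishability norms of Matthews, Wehner and Winter \cite{MWW}. The main theorem of \cite{AL} states that $O(\e^{-2}|\log\e|\,d^2)$ random outcomes approximate the uniform POVM up to a factor $1\pm\e$. The analogue of the second result is left open there, and is the missing entry in their dictionary between zonoids and POVMs. To our knowledge, the best deterministic bound has remained $O(d^4)$, with a constant loss in the norm.

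We give two deterministic polynomial-time constructions, for any fixed $\e$. Theorem \ref{thm:two} gives the approximation of \cite{AL} with $d^{5/2+o(1)}$ outcomes. Theorem \ref{thm:one} gives its lower half, which is the half that guarantees discriminating power, with $d^{2+o(1)}$ outcomes. Whether an explicit two-sided approximation with $d^{2+o(1)}$ outcomes exists is not settled here. Table \ref{table} compares these bounds with earlier ones.

Section \ref{sec:povm} recalls the norms involved. Section \ref{sec:sketch} introduces the matrices from which our POVMs are built. Section \ref{sec:results} states the results and discusses earlier work. The two constructions occupy Sections \ref{sec:one} and \ref{sec:two}, and the estimate on which both rest is proved in Section \ref{sec:key}. Section \ref{sec:any} treats arbitrary POVMs.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\small
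\begin{tabular}{|l|l|l|c|}
\hline
Source & Outcomes & Guarantee & Explicit\\ \hline
\cite{AL} & $O(\e^{-2}|\log\e|\,d^2)$ & factor $1\pm\e$ & no\\
\cite{RR} & $O(\e^{-2}d^2)$ & factor $1\pm\e$, sub-POVM & no\\
Theorem \ref{thm:any} & $O(\e^{-2}d^2)$ & factor $1\pm\e$ & no\\ \hline
$4$-designs \cite{AE,BSS} & $O(d^4)$ & constant factor & yes\\
Theorem \ref{thm:two} & $d^{5/2+o(1)}$, $\e$ fixed & factor $1\pm\e$ & yes\\
Theorem \ref{thm:one} & $d^{2+o(1)}$, $\e$ fixed & lower bound $1-\e$ & yes\\ \hline
\end{tabular}
\caption{Sparsifications of the uniform POVM on $\C^d$}\label{table}
\end{table}

\subsection*{Notation}

We write $\cH(\C^d)$ for the Hermitian $d\times d$ matrices and $|x|$ for the Euclidean norm of a vector. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For Hermitian $\Delta$ we set, as in \cite{AL},
\[ \hs{\Delta}^2=\|\Delta\|_2^2+(\tr\Delta)^2 .\]
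Positive absolute constants, not necessarily the same each time, are called $C$ or $c$. With logarithms in base $2$, we put for $d\geq16$ and $0<\e<1$
\[ \Lambda=\Lambda(d,\e)=(\e^{-1}\log d)^{\log\log d}. \]
For fixed $\e$ this is $d^{o(1)}$. A factor $\Lambda^C$ absorbs constants and fixed powers of $1/\e$ and $\log d$.

An object depending on $d$ and $\e$ is \emph{explicit} if, for each fixed $\e$, a deterministic algorithm computes its entries to $p$ binary digits in time polynomial in $d$ and $p$.

\section{POVMs and their norms}\label{sec:povm}

A POVM with $n$ outcomes is a family $\rM=(M_i)_{1\leq i\leq n}$ of positive operators on $\C^d$ with sum $\Id$. Its distinguishability (semi)norm is
\[ \|\Delta\|_\rM=\sum_i|\tr(\Delta M_i)| ,\]
and we keep this notation for any finite family of positive operators. For a POVM with infinitely many outcomes, the sum becomes a total variation. Every POVM satisfies $|\tr\Delta|\leq\|\Delta\|_\rM\leq\|\Delta\|_1$, and its bias on a pair of states $\rho,\sigma$ is $\frac12\|\rho-\sigma\|_\rM$. We call $\rM'$ an \emph{$\e$-approximation} of $\rM$ if
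\[ (1-\e)\|\cdot\|_\rM\leq\|\cdot\|_{\rM'}\leq(1+\e)\|\cdot\|_\rM .\]

The norm of the uniform POVM is $\|\Delta\|_\rU=\E|\langle g,\Delta g\rangle|$, where $g$ is a standard complex Gaussian vector. By \cite{HMS,LW} (see \cite[Proposition 4.1]{AL}),
\begin{equation}\label{eq:equiv}
\tfrac15\hs{\Delta}\leq\|\Delta\|_\rU\leq\hs{\Delta}.
\end{equation}
This norm depends only on the nonzero eigenvalues of $\Delta$, so we use the same symbol in all dimensions. In particular, compressing a POVM to a subspace preserves any comparison with $\|\cdot\|_\rU$. In our constructions we may therefore assume that $d$ is a power of $2$.

A family whose sum is only close to $\Id$ can be repaired, provided closeness is measured in the right way.

\begin{lemma}\label{lem:complete}
Let $\rM$ be a POVM, and let $(M'_i)_{1\leq i\leq n}$ be positive operators, with sum $T$, which form an $\e$-approximation of $\rM$. Suppose that $|\tr((T-\Id)\Delta)|\leq\e\|\Delta\|_\rM$ for all $\Delta$. Then the operators $M_i'/(1+\e)$, together with $M_0=\Id-T/(1+\e)$, form a POVM which is a $2\e$-approximation of $\rM$.
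\end{lemma}

\begin{proof}
Testing the hypothesis on states gives $T\leq(1+\e)\Id$, so $M_0\geq0$. The first $n$ outcomes contribute between $(1-2\e)\|\Delta\|_\rM$ and $\|\Delta\|_\rM$ to the norm of $\Delta$. The last one contributes at most $\e|\tr\Delta|+\e\|\Delta\|_\rM\leq2\e\|\Delta\|_\rM$.
\end{proof}

\section{Sketches and stacks}\label{sec:sketch}

\subsection{Sketches}

\begin{definition}
A \emph{$\delta$-sketch} of size $S$ is a family $(K_s)$ of $S$ complex $\ell\times d$ matrices whose uniformly chosen member $K$ satisfies
\[ \E K^*K=\Id,\qquad \E\big||Kx|^2-|x|^2\big|\leq\delta|x|^2\quad\text{for all }x\in\C^d. \]
\end{definition}

Sketches of nearly linear size come from the version of Indyk's embedding due to Fawzi, Hayden and Sen.

\begin{theorem}[{\cite[Theorem 2.16]{FHS}}]\label{thm:FHS}
Let $d=2^n\geq16$ and $2^{-cn}<\delta<1$. There are a factorization $\C^d=\C^{d_1}\otimes\C^{d_2}$ with $d_2\leq(n/\delta)^C$, and explicit unitaries $U_1,\dots,U_t$, where $t\leq(n/\delta)^{C\log n}$ is a power of $2$, such that every unit vector $x$ satisfies
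\[ \frac1t\sum_{j=1}^t\frac12\sum_{a=1}^{d_1}\Big|\,|(\langle a|\otimes\Id)U_jx|^2-\frac1{d_1}\Big|\leq\delta. \]
\end{theorem}

\begin{proposition}\label{prop:sketch}
Let $d\geq16$ be a power of $2$ and $0<\delta<1$. There is an explicit $\delta$-sketch such that $\ell$ and $S$ are powers of $2$, and
\[ 8\delta^{-2}\leq\ell\leq16\delta^{-2},\qquad d/\delta\leq S\leq d\,\Lambda(d,\delta)^C,\qquad \|K_s\|_2^2=d\ \text{ for all }s. \]
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:FHS} with $\delta/4$. If $\delta/4\leq2^{-cn}$, take instead $t=d_1=1$ and $d_2=d\leq(4/\delta)^{1/c}$. The $td_1$ matrices $K'=\sqrt{d_1}(\langle a|\otimes\Id)U_j$ form a $\delta/2$-sketch, and $K'K'^*=d_1\Id$.

We reduce the number of rows as in \cite{AMS}. Let $K''$ be an $\ell\times d_2$ matrix with $4$-wise independent uniform entries $\pm\ell^{-1/2}$. Polynomials of degree at most $3$ over the field with $\ell d_2$ elements provide a sample space of size $(\ell d_2)^4$. We have $\E K''^*K''=\Id$, and $|K''y|^2$ has variance at most $2|y|^4/\ell$, so this too is a $\delta/2$-sketch. By the triangle inequality the products $K''K'$ form a $\delta$-sketch. Its size is $td_1(\ell d_2)^4$, and $\|K''K'\|_2^2=d_1\|K''\|_2^2=d$.
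\end{proof}

With this sketch we associate the quadratic form
\[ \cL(\Delta)=\E\hs{K\Delta K^*}^2 .\]
The same $K$ appears on both sides of $\Delta$, and $\cL$ can be large. It is bounded on average over rotations.

\begin{lemma}\label{lem:L}
For $\Delta\in\cH(\C^d)$ and a Haar-distributed unitary $W$,
\[ \cL(\Delta)\leq2d\|\Delta\|_2^2,\qquad \E_W\cL(W\Delta W^*)\leq3\hs{\Delta}^2 .\]
\end{lemma}

\begin{proof}
The first bound follows by averaging $\hs{K\Delta K^*}^2\leq2\|K\Delta K^*\|_1^2\leq2d\|K\Delta\|_2^2$.

For the second, fix $K$ and work in an eigenbasis of $K^*K$, whose eigenvalues $p_i$ sum to $d$. The entries of $A=W\Delta W^*$ satisfy $\E A_{ii}^2=\hs{\Delta}^2/(d(d+1))$ and, by symmetry, $\E|A_{ij}|^2\leq\|\Delta\|_2^2/(d(d-1))$ for $i\neq j$. Hence
\[ \E\hs{KAK^*}^2=\E\Big(\sum_ip_iA_{ii}\Big)^2+\sum_{i,j}p_ip_j\E|A_{ij}|^2\leq\hs{\Delta}^2+2\hs{\Delta}^2. \qedhere\]
\end{proof}

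The second bound also holds when $W$ is uniform in a unitary $2$-design, since this gives the same average to quadratic functions of $W\Delta W^*$. When $d$ is a power of $2$, there is an explicit unitary $2$-design with $d^5-d^3$ elements \cite{CLLW}.

\subsection{Stacks}

The \emph{stack} of $k$ matrices $K_1,\dots,K_k$ of format $\ell\times d$ is the $k\ell\times d$ matrix $G$ with block rows $k^{-1/2}K_a$. Thus $G\Delta G^*$ has blocks $k^{-1}K_a\Delta K_b^*$. We write
\[ G\Delta G^*=D+B, \]
where $D$ consists of the diagonal blocks and $B$ of the others, and define the quadratic form
\[ Q_G(\Delta)=(\tr D-\tr\Delta)^2+\|D\|_2^2 .\]

Our stacks use the usual pairwise independent sampling along lines. Index the sketch of Proposition \ref{prop:sketch} by the field $\mathbf F$ with $S$ elements, and fix distinct $z_1,\dots,z_k\in\mathbf F$. For $\alpha,\beta\in\mathbf F$, let $G_{\alpha,\beta}$ be the stack of the matrices $K_{\alpha+z_a\beta}$, $1\leq a\leq k$. When $(\alpha,\beta)$ is uniform, these matrices are uniform and pairwise independent. Consequently $G=G_{\alpha,\beta}$ satisfies
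\begin{equation}\label{eq:line}
\E G^*G=\Id,\qquad \E Q_G(\Delta)\leq\frac{\cL(\Delta)}k,\qquad \E\hs{G\Delta G^*}^2\leq\hs{\Delta}^2+\frac{\cL(\Delta)}k .
\end{equation}
Indeed, $\tr D$ has mean $\tr\Delta$ and variance at most $k^{-1}\E(\tr K\Delta K^*)^2$, while $\E\|D\|_2^2=k^{-1}\E\|K\Delta K^*\|_2^2$ and $\E\|B\|_2^2=(1-1/k)\|\Delta\|_2^2$.

We shall also need a weaker form of pairwise independence, which survives subsampling.

\begin{definition}
A random stack of $K_1,\dots,K_k$ is \emph{$\delta$-balanced} if $k\geq1/\delta$ and there is a finite list of $\delta$-sketches such that, for every function $f\geq0$,
\[ \E\frac1{k(k-1)}\sum_{a\neq b}f(K_a,K_b)\leq6\E f(K,K'). \]
On the right, one sketch is chosen uniformly from the list, and $K,K'$ are then drawn independently from it.
\end{definition}

\section{Sparsifying without randomness}\label{sec:results}

\subsection{Earlier work}

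The statement to be derandomized is the following. We shall use it only in dimensions that are bounded in terms of $\e$.

\begin{theorem}[{\cite[Theorem 4.3]{AL}}]\label{thm:AL}
For $0<\e\leq1/2$, the uniform POVM on $\C^d$ has an $\e$-approximation which is a POVM with at most $C\e^{-2}|\log\e|\,d^2$ outcomes.
\end{theorem}

On the deterministic side, Ambainis and Emerson \cite{AE} showed that the norm of a $4$-design is equivalent to $\|\cdot\|_\rU$. Together with the sparsification method of \cite{BSS}, this leads to $O(d^4)$ outcomes; see \cite[Section 4.1]{AL}. A $4$-design cannot have smaller order, and four moments do not give a factor close to $1$. Pseudorandom generators for quadratic threshold functions \cite{DKN,Kane} address a closely related problem with arbitrarily small error. Their sample spaces have polynomial size for fixed error, but they do not aim at the exponent.

\subsection{The uniform POVM}

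\begin{theorem}\label{thm:two}
For $d\geq16$ and $0<\e<1$, there is an explicit POVM $\rM$ on $\C^d$ with at most $d^{5/2}\Lambda^C$ outcomes such that, for every $\Delta\in\cH(\C^d)$,
\[ (1-\e)\|\Delta\|_\rU\leq\|\Delta\|_\rM\leq(1+\e)\|\Delta\|_\rU .\]
\end{theorem}

A POVM violating the upper inequality on a pair of states distinguishes them better than the uniform POVM does. If such violations are allowed, the exponent drops to $2$.

\begin{theorem}\label{thm:one}
For $d\geq16$ and $0<\e<1$, there is an explicit POVM $\rM$ on $\C^d$ with at most $d^2\Lambda^C$ outcomes such that, for every $\Delta\in\cH(\C^d)$,
\[ \|\Delta\|_\rM\geq(1-\e)\|\Delta\|_\rU .\]
Moreover, $\|\Delta\|_\rM\leq(1+\e)\|\Delta\|_\rU$ on a subspace of $\cH(\C^d)$ of codimension at most $d\Lambda^C$.
\end{theorem}

The lower inequality forces the elements of $\rM$ to span $\cH(\C^d)$, so it requires at least $d^2$ outcomes. Replacing $\Lambda^C$ by a constant, even for $\e=1/2$, would give an explicit embedding of $\ell_2^n$ into $\ell_1^{O(n)}$ with constant distortion, of which we know no construction. Indeed, $\|\Delta\|_\rM^2\leq d\sum_i(\tr\Delta M_i)^2/\tr M_i$, and the right side is a quadratic form of trace at most $d^2$. On the span of the lower half of its eigenvectors we would have $\|\Delta\|_2/10\leq\|\Delta\|_\rM\leq\sqrt2\|\Delta\|_2$.

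Both theorems pass to tensor products, by \cite[Lemma 3.4 and Proposition 3.7]{AL}. For $p$ parties, the product of our POVMs is an explicit local POVM which compares with the local uniform POVM in the same way, with $(1\pm\e)^p$ in place of $1\pm\e$ (from below only, in the case of Theorem \ref{thm:one}).

Several ideas in the proofs come from elsewhere. Applying independent sketches to the two sides of a matrix is the tensorization used in \cite{IS} and \cite[Proposition 2.4]{FHS}. Reading off-diagonal entries from superpositions of frame vectors resembles polarization in phase retrieval \cite{ABFM}. Separating large from small eigenvalues is standard for quadratic forms \cite{DKN}. What we add is the treatment of the diagonal blocks $K\Delta K^*$, where independence is unavailable. For Theorem \ref{thm:one} we show that they cannot lower the norm appreciably, however large they are. For Theorem \ref{thm:two} we average them out in stacks of about $\sqrt d$ matrices.

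\subsection{Arbitrary POVMs}

It is shown in \cite[Theorem 4.4]{AL} that any POVM has an $\e$-approximation by a sub-POVM (a family with sum at most $\Id$) with $O(\e^{-2}d^2\log d)$ outcomes, and it is asked whether a POVM can be used. The theorem of Reis and Rothvoss \cite{RR} removes the logarithm, still for sub-POVMs. One additional constraint in their proof answers the question, and also removes $|\log\e|$ from Theorem \ref{thm:AL}. This result is not explicit, and the main work behind it is theirs.

\begin{theorem}\label{thm:any}
For $0<\e<1$, every POVM on $\C^d$ has an $\e$-approximation which is a POVM with at most $C\e^{-2}d^2$ outcomes.
\end{theorem}

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

The main estimate is the following, proved in Section \ref{sec:key}. Note that $Q_G$ is absent from its first part.

\begin{proposition}\label{prop:key}
Let $0<\delta<1$, let $G$ be a $\delta$-balanced random stack, and let $\Delta\in\cH(\C^d)$.
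\begin{enumerate}
\item[(i)] If $\E G^*G=\Id$, then $\E\|G\Delta G^*\|_\rU\geq(1-C\delta^{1/96})\|\Delta\|_\rU$.
\item[(ii)] In all cases, $\big|\E\|G\Delta G^*\|_\rU-\|\Delta\|_\rU\big|\leq C\delta^{1/96}\|\Delta\|_\rU+(2\E Q_G(\Delta))^{1/2}$.
\end{enumerate}
\end{proposition}

In this section and the next, $d$ is a power of $2$, $\e$ is smaller than an absolute constant, and $\delta=\e^{96}$. It suffices to obtain errors $C\e$, since rescaling $\e$ changes only the power of $\Lambda$.

Take the sketch of Proposition \ref{prop:sketch} and $k=\lceil1/\delta\rceil$. By Theorem \ref{thm:AL}, the uniform POVM on $\C^{k\ell}$ has an $\e$-approximation by a POVM $\mathrm N=(N_i)$ with at most $\e^{-C}$ outcomes. By perturbing an $\e/2$-approximation, we may give it entries with rational real and imaginary parts. It does not depend on $d$, so it is a fixed part of the algorithm. Define
\[ \rM=\big(S^{-2}\,G_{\alpha,\beta}^*N_iG_{\alpha,\beta}\big)_{\alpha,\beta,i}. \]
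By \eqref{eq:line} this is a POVM. It is explicit and has at most $S^2\e^{-C}\leq d^2\Lambda^C$ outcomes.

For uniform $(\alpha,\beta)$, the stack $G=G_{\alpha,\beta}$ is $\delta$-balanced, and $\|\Delta\|_\rM=\E\|G\Delta G^*\|_{\mathrm N}$. Proposition \ref{prop:key} and \eqref{eq:line} give
\begin{equation}\label{eq:one}
(1-C\e)\|\Delta\|_\rU\leq\|\Delta\|_\rM\leq(1+C\e)\|\Delta\|_\rU+\e\,\cL(\Delta)^{1/2},
\end{equation}
where we used $(1+\e)\sqrt{2/k}\leq\e$. Finally, $\cL(\Delta)=0$ when $K_s\Delta K_s^*=0$ for all $s$. These are at most $S\ell^2\leq d\Lambda^C$ real linear conditions. \qed

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

We shall pass from $\C^d$ to a space of dimension about $\sqrt d$ by means of about $d^{3/2}$ stacks, and then apply a rotated copy of the previous POVM. The stacks and rotations are chosen by the following form of the derandomized matrix Chernoff bound \cite{AW,WX}.

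\begin{lemma}\label{lem:select}
Let $w\geq1$, and let $Y$ be uniform in a finite list of positive $n\times n$ matrices, $n\geq2$, with $Y\leq w\Id$ and $\E Y\leq\Id$. For $J=\lceil w\ln n\rceil$ one can find members $Y_1,\dots,Y_J$ of the list, with repetitions allowed, such that $\frac1J\sum_jY_j\leq3\Id$. The algorithm is deterministic and polynomial in $n$, $w$ and the length of the list.
\end{lemma}

\begin{proof}
Since $e^x\leq1+(e-1)x$ on $[0,1]$, the Golden--Thompson inequality gives, for Hermitian $X$,
\[ \E\tr e^{X+Y/w}\leq\tr\big(e^X\E e^{Y/w}\big)\leq\big(1+(e-1)/w\big)\tr e^X .\]
Starting from $X=0$, we can thus choose the $Y_j$ in turn so that adding $Y_j/w$ to $X$ multiplies $\tr e^X$ by at most $e^{2/w}$. As $e-1<2$, it is enough to compute the traces with relative error $c/w$. At the end, $\|\sum_jY_j\|_\infty/w\leq\ln n+2J/w\leq3J/w$.
\end{proof}

We identify quadratic forms on $\cH(\C^d)$ with matrices through the Euclidean norm $\hs{\cdot}$. By taking direct sums, the lemma applies to several forms and nonnegative scalars at once.

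\subsection*{Step 1: rotating the sketch}
Let $(K_s)$ be the sketch of Proposition \ref{prop:sketch}, and let $V$ be uniform in the explicit $2$-design on $\C^d$. By Lemma \ref{lem:L}, the form $\Delta\mapsto\cL(V\Delta V^*)/(3\sqrt d)$ satisfies the hypotheses of Lemma \ref{lem:select} with $w=\sqrt d$. We obtain unitaries $V_1,\dots,V_R$, with $R\leq C\sqrt d\log d$, such that
\begin{equation}\label{eq:rot}
\frac1R\sum_{r=1}^R\cL(V_r\Delta V_r^*)\leq9\sqrt d\,\hs{\Delta}^2\quad\text{for all }\Delta.
\end{equation}
For each $r$, the family $(K_sV_r)_s$ is a $\delta$-sketch.

\subsection*{Step 2: selecting the stacks}
Let $k$ be the power of $2$ in $[\sqrt d/\delta,2\sqrt d/\delta)$, so that $k\leq S$, and put $m=k\ell$. If $m>d$, then $d$ is bounded in terms of $\e$ and Theorem \ref{thm:AL} already gives the result. Assume $m\leq d$. Let $\rM'=(M_i')$ be the POVM on $\C^m$ built in Section \ref{sec:one}, and let $\cL'$ be the form on $\cH(\C^m)$ appearing in \eqref{eq:one} for it. This POVM has at most $m^2\Lambda^C\leq d\Lambda^{C'}$ outcomes.

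Choose independently and uniformly $r\leq R$, $\alpha\in\mathbf F$, $\beta\in\mathbf F\setminus\{0\}$, and $W$ in the explicit $2$-design on $\C^m$. Put $G=G_{\alpha,\beta}V_r$, with the present value of $k$. We bound the mean and the maximum of three quantities.

The first two are quadratic forms. Excluding $\beta=0$ at most doubles the mean of a nonnegative variable. Hence \eqref{eq:line}, \eqref{eq:rot} and Lemma \ref{lem:L} in dimension $m$ yield
\[ \E Q_G(\Delta)\leq18\delta\hs{\Delta}^2,\qquad
\E\cL'(WG\Delta G^*W^*)\leq6(1+9\delta)\hs{\Delta}^2\leq12\hs{\Delta}^2 .\]
As $\beta\neq0$, the indices $\alpha+z_a\beta$ are distinct, so $G_{\alpha,\beta}^*G_{\alpha,\beta}\leq k^{-1}\sum_sK_s^*K_s=(S/k)\Id$. Thus $\|G\Delta G^*\|_2\leq(S/k)\|\Delta\|_2$. Set $w_0=m(S/k)^2=\ell S^2/k\leq d^{3/2}\Lambda^C$. Using $(\tr A)^2\leq m\|A\|_2^2$ on $\cH(\C^m)$ and Lemma \ref{lem:L}, we always have
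\[ Q_G(\Delta)\leq3w_0\hs{\Delta}^2,\qquad \cL'(WG\Delta G^*W^*)\leq2w_0\hs{\Delta}^2 .\]

The third quantity records which pairs occur in the stack. For $r_0\leq R$ and distinct $s,s'\in\mathbf F$, let $\pi(r_0,s,s')=1/(k(k-1))$ if $r=r_0$ and both $s,s'$ are among the indices $\alpha+z_a\beta$, and let it be $0$ otherwise. For $a\neq b$, the pair $(\alpha+z_a\beta,\alpha+z_b\beta)$ is uniform among pairs of distinct elements. So $RS(S-1)\pi(r_0,s,s')$ has mean $1$. It is at most $2RS^2/k^2\leq d^{3/2}\Lambda^C$.

Apply Lemma \ref{lem:select} to the direct sum of $Q_G/(18\delta)$, of $\cL'(WG\,\cdot\,G^*W^*)/12$, and of all the scalars $RS(S-1)\pi(r_0,s,s')$. Here $w\leq d^{3/2}\Lambda^C$, the dimension is at most $2d^2+RS^2$, and the list has length at most $RS^2m^5$. We obtain explicit pairs $(G_j,W_j)$, $1\leq j\leq J$, with $J\leq d^{3/2}\Lambda^C$. Writing $\E_j$ for the average over $j$, they satisfy, for all $\Delta$,
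\begin{equation}\label{eq:selected}
\E_jQ_{G_j}(\Delta)\leq54\delta\hs{\Delta}^2,\qquad \E_j\cL'(W_jG_j\Delta G_j^*W_j^*)\leq36\hs{\Delta}^2 .
\end{equation}
They also satisfy $\E_j\pi_j(r_0,s,s')\leq6/(RS^2)$ for all $r_0$ and $s\neq s'$. This implies that $G_j$, for uniform $j$, is $\delta$-balanced with respect to the $R$ sketches of Step 1.

\subsection*{Step 3: the POVM}
Consider the family of positive operators
\[ \widetilde\rM=\big(J^{-1}G_j^*W_j^*M_i'W_jG_j\big)_{i,j}. \]
It has at most $d^{5/2}\Lambda^C$ members, and $\|\Delta\|_{\widetilde\rM}=\E_j\|W_jG_j\Delta G_j^*W_j^*\|_{\rM'}$. By \eqref{eq:one}, unitary invariance of $\|\cdot\|_\rU$, and the second bound in \eqref{eq:selected},
\[ (1-C\e)\E_j\|G_j\Delta G_j^*\|_\rU\leq\|\Delta\|_{\widetilde\rM}\leq(1+C\e)\E_j\|G_j\Delta G_j^*\|_\rU+6\e\hs{\Delta}. \]
By Proposition \ref{prop:key}(ii), the first bound in \eqref{eq:selected}, and \eqref{eq:equiv}, the average $\E_j\|G_j\Delta G_j^*\|_\rU$ differs from $\|\Delta\|_\rU$ by at most $C\e\|\Delta\|_\rU$. So $\widetilde\rM$ is a $C\e$-approximation of the uniform POVM. Its sum $T=\E_jG_j^*G_j$ satisfies
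\[ |\tr((T-\Id)\Delta)|\leq(\E_jQ_{G_j}(\Delta))^{1/2}\leq C\e\|\Delta\|_\rU .\]
Lemma \ref{lem:complete} now turns $\widetilde\rM$ into a POVM with the required properties. \qed

\section{Proof of Proposition \ref{prop:key}}\label{sec:key}

For a Hermitian matrix $A$ of any size and $t\in\R$, set
\[ X_A=\langle g,Ag\rangle-\tr A,\qquad \Phi_A(t)=\E|t+X_A| .\]
The variable $X_A$ has mean $0$ and variance $\|A\|_2^2$. The function $\Phi_A$ is convex and $1$-Lipschitz, and
\begin{equation}\label{eq:Phi}
\Phi_A(\tr A)=\|A\|_\rU,\qquad |t|\leq\Phi_A(t)\leq(t^2+\|A\|_2^2)^{1/2}.
\end{equation}
Let $\lambda_1^\pm(A)\geq\lambda_2^\pm(A)\geq\cdots$ be the positive eigenvalues of $\pm A$, followed by zeros, and put
\[ \dist(A,A')=\max_{j,\pm}|\lambda_j^\pm(A)-\lambda_j^\pm(A')| .\]
This is a pseudometric on Hermitian matrices of all sizes. For matrices of equal size, Weyl's inequality gives $\dist(A,A')\leq\|A-A'\|_\infty$.

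The first lemma says that $\Phi_A$ is nearly determined by the large eigenvalues and the Hilbert--Schmidt norm of $A$.

\begin{lemma}\label{lem:cont}
Let $\kappa\geq1$ and $\eta>0$. If $\|A\|_2,\|A'\|_2\leq\kappa$, $\dist(A,A')\leq\eta$ and $\big|\|A\|_2^2-\|A'\|_2^2\big|\leq\eta$, then $|\Phi_A-\Phi_{A'}|\leq3\kappa^2\eta^{1/3}$ on $\R$.
\end{lemma}

\begin{proof}
List the eigenvalues, adding zeros, as $(\lambda_j)$ and $(\lambda_j')$ with $|\lambda_j-\lambda'_j|\leq\eta$. The variable $X_A$ has the law of $\sum_j\lambda_j(\xi_j-1)$ with independent standard exponential $\xi_j$. Its characteristic function is
\[ \varphi_A(u)=\exp\Big(-\frac{u^2}2\|A\|_2^2+\sum_jh(u\lambda_j)\Big),\qquad h(x)=\frac{x^2}2-ix-\ln(1-ix). \]
We have $|h'(x)|=x^2/|1-ix|\leq x^2$, and the exponential is $1$-Lipschitz on the left half-plane. Therefore, for $u>0$,
\[ |\varphi_A(u)-\varphi_{A'}(u)|\leq\frac{\eta u^2}2+\eta u^3\sum_j(\lambda_j^2+\lambda_j'^2)\leq\frac{\eta u^2}2+2\kappa^2\eta u^3 .\]
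The identity $|x|=\frac2\pi\int_0^\infty(1-\cos ux)u^{-2}\,\mathrm du$ gives
\[ |\Phi_A(t)-\Phi_{A'}(t)|\leq\frac2\pi\int_0^\infty\min\Big(\frac\eta2+2\kappa^2\eta u,\ \frac2{u^2}\Big)\mathrm du .\]
Split the integral at $u=\eta^{-1/3}$ to conclude.
\end{proof}

The second lemma makes no assumption on the size of the diagonal blocks.

\begin{lemma}\label{lem:diag}
Let $P_1,\dots,P_k$ be orthogonal projections with sum $\Id$. Let $A$ be Hermitian, $D=\sum_aP_aAP_a$ and $B=A-D$. Suppose that $\|B\|_2\leq2$ and $\|P_aB\|_2^2\leq\eta$ for all $a$, where $0<\eta\leq1$. Then
\[ \|A\|_\rU\geq\Phi_B(\tr A)-C\eta^{1/48}. \]
\end{lemma}

\begin{proof}
Put $t=\tr A$, $\kappa=\eta^{-1/48}$ and $\tau=\eta^{1/4}$. Recall that $\Phi_B(t)\leq\sqrt{t^2+4}$. If $|t|\geq\kappa$, then $\|A\|_\rU\geq|t|\geq\Phi_B(t)-2/\kappa$. If $|t|<\kappa$ and $\|A\|_2\geq15\kappa$, then \eqref{eq:equiv} gives $\|A\|_\rU\geq3\kappa\geq\Phi_B(t)$.

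There remains the case $\|D\|_2\leq\|A\|_2\leq15\kappa$. Let $P$ be the sum of those $P_a$ for which $\|P_aD\|_\infty>\tau$. There are at most $(15\kappa/\tau)^2$ of them, so $\|PB\|_2\leq15\kappa\sqrt\eta/\tau=15\kappa\tau$. The matrices $D'=PD$ and $B'=(\Id-P)B(\Id-P)$ thus satisfy
\[ \|D-D'\|_\infty\leq\tau,\qquad\|B-B'\|_\infty\leq30\kappa\tau .\]
They act on orthogonal subspaces, so $D'+B'$ and $D'\oplus B'$ have the same nonzero eigenvalues. It follows that $\dist(A,D\oplus B)\leq61\kappa\tau$. Also $\|A\|_2=\|D\oplus B\|_2$. By Lemma \ref{lem:cont},
\[ \|A\|_\rU=\Phi_A(t)\geq\Phi_{D\oplus B}(t)-C\kappa^3\tau^{1/3}=\Phi_{D\oplus B}(t)-C\eta^{1/48}. \]
Finally, $X_{D\oplus B}$ is the sum of a copy of $X_B$ and an independent centered variable, so $\Phi_{D\oplus B}\geq\Phi_B$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Normalize $\hs{\Delta}=1$. Let $\Pi$ be the spectral projection of $\Delta$ for the eigenvalues of modulus greater than $\delta^{1/4}$, so that $\|\Pi\|_2^2\leq\delta^{-1/2}$. Put $\Delta_1=\Pi\Delta$ and $\Delta_2=\Delta-\Delta_1$. We measure the error of a pair of matrices by
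\[ \gamma(K,K')=\big|\|K\Delta K'^*\|_2^2-\|\Delta\|_2^2\big|+\|K\Delta_2K'^*\|_\infty^2+\|\Pi(K^*K-\Id)\Pi\|_\infty .\]

\emph{The error is small on average.} Let $K$ be drawn from a $\delta$-sketch, and let $T$ be any matrix with $d$ rows. Then
\[ \E\|T^*(K^*K-\Id)T\|_\rU=\E_g\E_K\big||KTg|^2-|Tg|^2\big|\leq\delta\|T\|_2^2 .\]
Since $|\tr\cdot|\leq\|\cdot\|_\rU$ and $\|\cdot\|_\infty\leq5\|\cdot\|_\rU$, we deduce
\[ \E\big|\|KT\|_2^2-\|T\|_2^2\big|\leq\delta\|T\|_2^2,\qquad \E\|T^*(K^*K-\Id)T\|_\infty\leq5\delta\|T\|_2^2 ,\]
and in particular $\E\|KT\|_\infty^2\leq\|T\|_\infty^2+5\delta\|T\|_2^2$. For independent $K,K'$, apply these bounds first to $K$ and then to $K'$, using also $\E\|K'T\|_2^2=\|T\|_2^2$. The three terms of $\gamma(K,K')$ have means at most $2\delta$, $\sqrt\delta+10\delta$ and $5\sqrt\delta$. For our stack, define
\[ \bar\gamma=\frac1{k(k-1)}\sum_{a\neq b}\gamma(K_a,K_b),\qquad\eta=\bar\gamma+\sqrt\delta .\]
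Since $G$ is $\delta$-balanced, we have $\E\eta\leq C\sqrt\delta$ and $\bar\gamma+1/k\leq\eta$.

\emph{Estimates for a fixed stack.} Write $A=G\Delta G^*=D+B$ and $t=\tr A$, and let $P_a$ be the projection onto the $a$-th block. The first term of $\gamma$ gives
\begin{equation}\label{eq:B}
\big|\|B\|_2^2-\|\Delta\|_2^2\big|\leq\bar\gamma+\frac1k\leq\eta,\qquad
\|P_aB\|_2^2=\frac1{k^2}\sum_{b\neq a}\|K_a\Delta K_b^*\|_2^2\leq\bar\gamma+\frac1k\leq\eta .
\end{equation}
We claim that, with $\omega(\eta)=C(\eta^{1/48}+\eta)$,
\begin{equation}\label{eq:point}
\Phi_\Delta(t)-\omega(\eta)\leq\|A\|_\rU\leq\Phi_\Delta(t)+\|D\|_2+\omega(\eta).
\end{equation}
If $\eta>1$, this follows from \eqref{eq:Phi}, since $\|\Delta\|_2\leq1$ and $\|B\|_2^2\leq1+\eta$.

Suppose $\eta\leq1$. Decompose $B=G\Delta_1G^*-D_1+B_2$, where $D_1$ is the block diagonal part of $G\Delta_1G^*$ and $B_2$ is the off-diagonal part of $G\Delta_2G^*$. The squared operator norm of a block matrix is at most the sum of those of its blocks, so $\|B_2\|_\infty^2\leq\bar\gamma$. The numbers $\gamma_a=\|\Pi(K_a^*K_a-\Id)\Pi\|_\infty$ have average at most $\bar\gamma$, so
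\[ \|D_1\|_\infty\leq\frac1k\max_a\|K_a\Pi\|_\infty^2\leq\frac1k\big(1+\max_a\gamma_a\big)\leq\frac1k+\bar\gamma\leq\eta .\]
For the same reason, $H=(\Pi G^*G\Pi)^{1/2}$ satisfies $\|H-\Pi\|_\infty\leq\|H^2-\Pi\|_\infty\leq\eta$, and hence $\|H\Delta_1H-\Delta_1\|_\infty\leq3\eta$. By the polar decomposition of $G\Pi$, the matrices $G\Delta_1G^*$ and $H\Delta_1H$ have the same nonzero eigenvalues. Lastly, $\|\Delta_2\|_\infty\leq\delta^{1/4}\leq\sqrt\eta$. Adding these errors gives
\[ \dist(B,\Delta)\leq\sqrt\eta+\eta+3\eta+\sqrt\eta\leq6\sqrt\eta .\]
By \eqref{eq:B} and Lemma \ref{lem:cont}, $|\Phi_B-\Phi_\Delta|\leq C\eta^{1/6}$. The lower bound in \eqref{eq:point} now follows from \eqref{eq:B} and Lemma \ref{lem:diag}. The upper bound follows from
\[ \|A\|_\rU=\E|t+X_B+X_D|\leq\Phi_B(t)+\|D\|_2 .\]

\emph{Averaging.} By concavity and \eqref{eq:equiv}, $\E\omega(\eta)\leq C\delta^{1/96}\|\Delta\|_\rU$. If $\E G^*G=\Id$, then $\E t=\tr\Delta$, and convexity gives $\E\Phi_\Delta(t)\geq\Phi_\Delta(\tr\Delta)=\|\Delta\|_\rU$. With \eqref{eq:point}, this proves (i). For (ii), use instead $|\Phi_\Delta(t)-\|\Delta\|_\rU|\leq|t-\tr\Delta|$ and $|t-\tr\Delta|+\|D\|_2\leq(2Q_G(\Delta))^{1/2}$.
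\end{proof}

\section{Proof of Theorem \ref{thm:any}}\label{sec:any}

We use the following two facts.

\begin{theorem}[{\cite[Corollary 21, Theorems 22 and 7]{RR}}]\label{thm:RR}
There is a constant $C_0\geq1$ for which the following hold.
\begin{enumerate}
\item[(a)] If $a_1,\dots,a_m\in\R^n$ and $\eta=C_0\sqrt{n/m}\leq1/2$, then the set
\[ \Omega=\Big\{x\in[-1,1]^m:\ \Big|\sum_ix_i|\langle a_i,y\rangle|\Big|\leq\eta\sum_i|\langle a_i,y\rangle|\ \text{ for all }y\in\R^n\Big\} \]
has volume at least $2^{-5m}$.
\item[(b)] For every $c>0$ there is $s>0$ such that, if a symmetric convex body $\Omega'\subset[-1,1]^m$ has volume at least $c^m$, then some point of $s\Omega'\cap[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$.
\end{enumerate}
\end{theorem}

By \cite[Corollary 2.2]{AL}, the zonoid of a POVM is a Hausdorff limit of zonotopes of POVMs with finitely many outcomes, lying in the same linear span. So we may assume that the given POVM $\rM$ has finitely many outcomes. Put $n=d^2$.

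Consider positive operators $a_1,\dots,a_m$ with $\eta\leq1/2$. Let $\phi(x)=\sum_ix_ia_i$ and $Z=\phi([-1,1]^m)$. The support function of $Z$ is the norm of the family $(a_i)$. The set $Z$ is covered by $(3/\eta)^n$ translates of $\eta Z$. Hence there is a $z$ for which $F=\Omega\cap\phi^{-1}(z+\eta Z)$ has volume at least $(\eta/3)^n2^{-5m}\geq c^m$. The symmetric convex set
\[ \Omega'=\Omega\cap\phi^{-1}(\eta Z) \]
contains $(F-F)/2$, so it also has volume at least $c^m$, by the Brunn--Minkowski inequality.

Take $x$ from Theorem \ref{thm:RR}(b). After a change of sign, at least $m/4$ of its coordinates equal $-1$. Replace each $a_i$ by $(1+x_i)a_i$. This leaves at most $3m/4$ nonzero positive operators. It changes the norm by a factor between $1-s\eta$ and $1+s\eta$, and it changes the sum of the operators by an element of $s\eta Z$.

Start from $\rM$ and repeat this step as long as $m>C_1n/\e^2$. Each value of $\eta$ is at least $\sqrt{4/3}$ times the preceding one, so the numbers $s\eta$ sum to at most $\e/10$ if $C_1$ is large enough. All the successive families are then $\e/2$-approximations of $\rM$. The sum $T$ of the last one satisfies
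\[ |\tr((T-\Id)\Delta)|\leq\frac\e{10}\Big(1+\frac\e2\Big)\|\Delta\|_\rM\leq\frac\e2\|\Delta\|_\rM .\]
Lemma \ref{lem:complete} finishes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, \emph{IEEE Trans. Inform. Theory} 48 (2002).

\bibitem{ABFM} B. Alexeev, A. Bandeira, M. Fickus and D. Mixon, Phase retrieval with polarization, \emph{SIAM J. Imaging Sci.} 7 (2014).

\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy, The space complexity of approximating the frequency moments, \emph{J. Comput. System Sci.} 58 (1999).

\bibitem{AE} A. Ambainis and J. Emerson, Quantum $t$-designs: $t$-wise independence in the quantum world, \emph{CCC 2007}; arXiv:quant-ph/0701126.

\bibitem{AL} G. Aubrun and C. Lancien, Zonoids and sparsification of quantum measurements, \emph{Positivity} 20 (2016); arXiv:1309.6003.

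\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012).

\bibitem{CLLW} R. Cleve, D. Leung, L. Liu and C. Wang, Near-linear constructions of exact unitary 2-designs, \emph{Quantum Inf. Comput.} 16 (2016); arXiv:1501.04592.

\bibitem{DKN} I. Diakonikolas, D. Kane and J. Nelson, Bounded independence fools degree-2 threshold functions, \emph{FOCS 2010}; arXiv:0911.3389.

\bibitem{FHS} O. Fawzi, P. Hayden and P. Sen, From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking, \emph{J. ACM} 60 (2013); arXiv:1010.3007.

\bibitem{FLM} T. Figiel, J. Lindenstrauss and V. Milman, The dimension of almost spherical sections of convex bodies, \emph{Acta Math.} 139 (1977).

\bibitem{HMS} A. Harrow, A. Montanaro and A. Short, Limitations on quantum dimensionality reduction, \emph{ICALP 2011}; arXiv:1012.2262.

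\bibitem{Indyk} P. Indyk, Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$, \emph{STOC 2007}.

\bibitem{IS} P. Indyk and S. Szarek, Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction, \emph{RANDOM 2010}.

\bibitem{Kane} D. Kane, A polylogarithmic PRG for degree 2 threshold functions in the Gaussian setting, arXiv:1404.1103.

\bibitem{LW} C. Lancien and A. Winter, Distinguishing multi-partite states by local measurements, \emph{Comm. Math. Phys.} 323 (2013).

\bibitem{MWW} W. Matthews, S. Wehner and A. Winter, Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding, \emph{Comm. Math. Phys.} 291 (2009).

\bibitem{RR} V. Reis and T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147 (2026).

\bibitem{WX} A. Wigderson and D. Xiao, Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic estimators, and applications, \emph{Theory Comput.} 4 (2008).

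\end{thebibliography}

\end{document}
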